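# Tight Sampling Bounds for Adaptive Target Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive target profit maximization (TPM), a policy seeds users from a set of $k$ targets in an $n$-node network and observes each cascade before it continues. The objective is spread minus cost, and the whole target set is promised to have nonnegative expected profit. When spreads must be sampled, the guarantees stated by Huang et al. (ICDE 2020) carry an additive loss. We determine how many samples a given loss requires under the independent cascade model, for policies that are not told the edge probabilities.

Let the targets cost at most $C$ in total, where $8\le 4k\le C\le n$, and let $L$ be at most a small constant times $C$. Earning a third of the adaptive optimum less $L$ takes $\Theta(nk^2C/L^2)$ reverse reachable sets if each set answers one yes/no question, and $\Theta(nkC/L^2)$ if the sets are read in full. With simulations of the entire network, it takes $\Theta\big(n(C+k\min\{C,\sqrt{nL}\})/L^2\big)$. The lower bounds hold for every constant ratio.

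We also show that a policy that knows the probabilities cannot remove the additive loss in polynomial time unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$. This holds even with two targets and an inverse-polynomial ratio.

## I. Introduction

An advertiser on a social network pays some users to promote a product and earns revenue from everyone they influence. Huang, Tang, Xiao, Sun and Lim [1] consider an advertiser who can approach only a target set $T$ of $k$ users, but who can watch each cascade before paying for the next. They call this *adaptive target profit maximization*.

Profit can be a small difference between two large numbers, so it is sensitive to sampling error. Given an exact spread oracle, [1] states a ratio of $1/3$. In its *noise model*, spreads are estimated from reverse reachable (RR) sets, and an additive loss appears. Their algorithm AddATP draws $O(kn^2\log n)$ RR sets for a loss of $\Theta(k)$. Their hybrid-error algorithm HATP draws $O(\frac{kn}{\varepsilon}\log\frac n\varepsilon)$ for a loss of $\Theta(k+\varepsilon c(T))$, where $c(T)$ is the total cost. Both generate new samples for every target.

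We ask how far these sample sizes can be reduced, and whether the loss can be avoided. Our contributions are the following.

- **Tight bounds for three kinds of samples.** We prove the bounds in the abstract, in the parameter range given there (Theorems 1 and 3). For example, take $C=n$ and $L=\varepsilon n$ with $\varepsilon$ small. The answers are then $\Theta(k^2/\varepsilon^2)$ one-bit samples, $\Theta(k/\varepsilon^2)$ RR sets, and $\Theta(1/\varepsilon^2+k/\varepsilon^{3/2})$ simulations. The exponent $3/2$ comes from the promise on $T$, which limits how much the targets can overlap.

- **The exact cost of hybrid error.** Let $k\ge2$, and let $\varepsilon$ lie between $k/n$ and a small constant. The guarantee stated for HATP needs $\Theta(kn/\varepsilon)$ RR sets if each is used for one test, as in HATP. It needs $\Theta(n/\varepsilon)$ if they are read in full (Corollary 1). So the available saving is a factor of $\Theta(k\log\frac n\varepsilon)$. The matching algorithm needs its own analysis, because a five-target example shows that the algorithms of [1] can fall below $1/3$.

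- **Hardness of a purely multiplicative guarantee.** A polynomial-time policy with an inverse-polynomial ratio and no additive loss would let us solve #P-hard problems in randomized polynomial time (Theorem 2). This holds for all policies, whether or not they sample.

## II. Preliminaries

### A. Influence Propagation and Adaptive TPM

Let $G$ be a directed graph with $n$ nodes and $m$ edges. In the independent cascade model [2], a *realization* keeps each edge independently with its own probability. A seed activates every node that it reaches, including itself. We write $\sigma_G(S)$ for the expected spread of $S$ and $\rho_G(S)=\sigma_G(S)-c(S)$ for its expected profit.

An *instance* consists of $G$, a set $T$ of $k$ targets, and costs $c_u\ge0$ such that $\rho_G(T)\ge0$. In particular, $c(T)\le n$.

A *policy* seeds targets sequentially and sees which nodes become active. Deleting the active nodes leaves the *residual graph*. We use two standard facts throughout [3]:

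- Given the feedback, the residual edges are independent and have their original probabilities.
- No active node reaches an inactive node in the true realization.

Let $\Lambda(\pi)$ be the expected profit of a policy $\pi$, and let $\mathrm{opt}$ be its maximum over policies that know the instance. We call $\pi$ an *$(\alpha,L)$-approximation* if
$$\Lambda(\pi)\ge\alpha\cdot\mathrm{opt}-L .$$

### B. The Noise Model

The RR set of a root $z$ is the set of nodes that reach $z$ in a fresh realization [4].

**Definition 1 (Sampling Policy).** A sampling policy knows the nodes, edges, targets and costs, but not the edge probabilities. Besides observing its own cascades, it may draw fresh samples at any time. The samples are of one of three kinds.

1. *One-bit samples.* The policy names a Boolean test. It learns the value of the test on an RR set of the residual graph with a uniformly random root.
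2. *RR sets.* The policy chooses a root and receives its RR set in the residual graph.
3. *Simulations.* The policy receives an entire realization of $G$.

AddATP and HATP are one-bit policies, since each of their RR sets enters a single coverage count. For a cost bound $C$ and a loss $L$, define
$$N_{\rm bit}=\frac{nk^2C}{L^2},\qquad N_{\rm RR}=\frac{nkC}{L^2},\qquad N_{\rm sim}=\frac{n}{L^2}\Big(C+k\min\{C,\sqrt{nL}\}\Big).$$

## III. Lower Bounds under the Noise Model

**Theorem 1.** *Let $0<\alpha\le1$, $k\ge2$, $4k\le C\le n$ and $0<L\le\alpha^4C/5000$. Suppose that a sampling policy draws at most $N$ samples and is an $(\alpha,L)$-approximation on all instances with $n$ nodes, $k$ targets and $c(T)\le C$. Then $N$ is $\Omega(\alpha^4N_{\rm bit})$, $\Omega(\alpha^4N_{\rm RR})$ or $\Omega(\alpha^4N_{\rm sim})$, according to the kind of sample.*

### A. Description of the Hard Networks

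We take $k$ even and use only $L\le\alpha^4C/2304$. For odd $k$, use the networks for $(n-1,k-1,C-1)$ with one more isolated target of cost $1$. That target affects none of the arguments.

A *star* has $M$ nodes, and its center activates the others with probability $1$. Group the targets into pairs, and choose signs $\theta_u\in\{\pm1\}$ that are opposite within each pair. Each target $u$ has no incoming edge. It has one outgoing edge, of probability $p(1+\gamma\theta_u)$, to the center of a star. Every target costs $1+Mp-s$, and all remaining nodes are isolated.

We use two networks of this form.

| Network | Stars | $M$ | $Q$ | $s$ |
|---|---|---|---|---|
| Private | one per target | $\lfloor n/(2k)\rfloor-1$ | $C/24$ | $0$ |
| Shared | one for all targets | $\lceil n/2\rceil$ | $\min\{C/4,\sqrt{nL}\}$ | $Q^2/(2kM)$ |

In both, set $p=Q/(kM)$ and $\gamma=8L/(\alpha Q)$. The private network has $kM\ge n/6$, and at least $n/2$ of its nodes are never activated. In both networks the costs are nonnegative, and
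$$p\le\tfrac14,\qquad\gamma\le\tfrac\alpha6,\qquad ks\le L,\qquad c(T)\le C.\tag{1}$$

The shared star makes informative events rare, even in a complete simulation. It also makes the targets overlap, and the discount $s$ is needed to keep $\rho_G(T)\ge0$. A policy can collect this discount without learning anything. Keeping the total discount below $L$ is what limits $Q$ to $\sqrt{nL}$.

### B. Theoretical Analysis

Let $\mathcal E_u$ be the event that $u$ is seeded while its star is inactive. All lemmas are proved in the Appendix.

**Lemma 1.** *For every $\theta$, both networks satisfy $\rho_G(T)\ge0$, and every $(\alpha,L)$-approximation satisfies $\frac1k\sum_u\theta_u\Pr_\theta[\mathcal E_u]\ge\alpha/4$.*

The *transcript* consists of the policy's random coins, the entire true realization, and the sample outcomes. It determines every $\mathcal E_u$. Let $\mathbb P_\theta$ be its law, and let $\theta^j$ be $\theta$ with the signs of pair $j$ reversed.

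**Lemma 2.** *For every $\theta$,*
$$\sum_j\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j})\le9p\gamma^2(k+\iota N).$$
*Here $\iota=k$ for simulations of either network. In the private network, $\iota=1$ for RR sets and $\iota=3/k$ for one-bit samples.*

*Proof of Theorem 1.* Choose $\theta$ uniformly. Let $\mathcal K$ be the average of the divergences in Lemma 2 over $\theta$ and the $k/2$ pairs. For $u$ in pair $j$,
$$\mathbb E_\theta\big[\theta_u\mathbb P_\theta(\mathcal E_u)\big]=\tfrac12\,\mathbb E_\theta\big[\theta_u\big(\mathbb P_\theta(\mathcal E_u)-\mathbb P_{\theta^j}(\mathcal E_u)\big)\big].$$
Lemma 1, Pinsker's inequality and Jensen's inequality give $\alpha/4\le\sqrt{\mathcal K/8}$. By Lemma 2,
$$\alpha^2/2\le\mathcal K\le18p\gamma^2(1+\iota N/k).$$
Since $18p\gamma^2\le\alpha^2/8$ by (1),
$$N\ge\frac{\alpha^2k}{48\,\iota p\gamma^2}=\frac{\alpha^4k^2MQ}{3072\,\iota L^2}.$$

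In the private network $kMQ=\Omega(nC)$. This gives the first two bounds, and also $\Omega(\alpha^4nC/L^2)$ for simulations. The shared network gives $\Omega(\alpha^4nk\min\{C,\sqrt{nL}\}/L^2)$ for simulations. The larger of these two bounds is $\Omega(\alpha^4N_{\rm sim})$. ∎

### C. Policies That Know the Probabilities

A policy that reads the probabilities is not covered by Theorem 1. The #P-hardness of spreads [5] does not apply to it directly either. A reduction must choose costs that satisfy $\rho_G(T)\ge0$ almost with equality, and this seems to require the spread that we want to compute. We avoid the circularity by starting from a graph of known spread and deleting one edge at a time.

**Theorem 2.** *Fix $q,\beta>0$. Suppose that a randomized polynomial-time policy, given the whole instance, is an $(n^{-q},2^{-n^\beta})$-approximation on all instances with $k=2$ and $\rho_G(T)=0$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

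*Proof.* Consider simple digraphs $H$ on $\ell$ nodes, with a fixed source $v$ and all edge probabilities $1/2$. Put $\mu(H)=\sigma_H(\{v\})$, which is a multiple of $2^{-\ell^2}$.

Computing the probability that $v$ reaches a given node $z$ in such a graph is #P-hard [6]. Attaching a new leaf to $z$ raises $\mu$ by half that probability. It therefore suffices to compute $\mu$.

*The complete digraph.* Let $x_j$ be the probability that $v$ reaches all nodes of the complete digraph on $j$ nodes. Classifying realizations by the reached set gives
$$\sum_{i=1}^j\binom{j-1}{i-1}x_i\,2^{-i(j-i)}=1 .$$
This recurrence determines $x_1,\dots,x_\ell$. For $j=\ell$, its $i$-th term is the probability that the spread equals $i$. So $\mu$ of the complete digraph is computable exactly in polynomial time.

*Deleting an edge.* Suppose that $\mu=\mu(H)$ is known, and fix an edge of $H$. Let $H_1$ give that edge probability $1$, and let $H_0$ omit it. The spreads of $v$ in these graphs are $\mu+\Delta$ and $\mu-\Delta$, where $\Delta\in[0,\mu)$ is a multiple of $2^{-\ell^2}$.

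Let $t\in(0,\mu)$ be an odd multiple of $2^{-\ell^2-1}$. Take the disjoint union of $H_1$ and $H_0$. The targets are the two sources, with costs $\mu+t$ and $\mu-t$. Add polynomially many isolated nodes so that $2^{-n^\beta}\le n^{-q}2^{-\ell^2-2}$.

The two targets have profits $\Delta-t$ and $t-\Delta$. Hence $\rho_G(T)=0$ and $\mathrm{opt}=|\Delta-t|\ge2^{-\ell^2-1}$. Let $y_1$ and $y_0$ be the probabilities that the policy seeds them. The components are independent, so its expected profit is
$$(y_1-y_0)(\Delta-t)\ \ge\ \tfrac12n^{-q}\,|\Delta-t| .$$
Thus $y_1-y_0$ has the sign of $\Delta-t$ and magnitude at least $n^{-q}/2$. Polynomially many simulated runs find this sign with exponentially small error. Binary search on $t$ then gives $\Delta$, and hence $\mu(H_0)$, exactly.

Every $H$ is obtained from the complete digraph by fewer than $\ell^2$ deletions. A union bound completes the proof. ∎

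## IV. Matching the Lower Bounds

### A. Rationale of the Design

The algorithms of [1] examine the targets in a given order. The following example shows that no such policy guarantees $1/3$, even with exact spreads.

Let $u_1,\dots,u_5$ be the centers of five stars of size $M$. Add an edge $u_j\to u_i$ of small probability $p$ whenever $i<j$, and let $u_j$ cost $M(1+(j-3)p)$. Then $\rho_G(T)=0$.

- In the order $u_1,\dots,u_5$, a seed that follows $i$ earlier seeds earns at most $(2-i)Mp+O(Mp^2)$ in expectation. The total is at most $3Mp+O(Mp^2)$.
- Seeding every inactive target in the reverse order activates all nodes. It saves the cost of $u_j$ with probability $(5-j)p+O(p^2)$, so it earns $10Mp+O(Mp^2)$.

The ratio tends to at most $3/10$. The additive terms in [1] become negligible when $\varepsilon\ll p$ and $M$ is large. The gap is in the proof of Lemma 3 of [1], which treats the optimal seed set as fixed once the residual graph is known.

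We therefore seed in random batches. A constant number of batches suffices, so samples are generated only a constant number of times.

### B. Description of BATP

A *state* $(H,U)$ consists of a residual graph $H$ and a set $U\subseteq T$ of undecided targets. An active target may remain in $U$, with spread zero. The analysis pays for such a target if it is selected. Skipping the payment can only help.

Let $R_z$ be the set of nodes of $U$ that reach $z$ in a random realization of $H$, with $R_z=\emptyset$ if $z\notin H$. Write $\langle g(R)\rangle=\sum_z\mathbb E[g(R_z)]$ and $x^+=\max\{x,0\}$.

| Notation | Meaning at the state $(H,U)$ |
|---|---|
| $d_u=\langle\mathbf 1[R=\{u\}]\rangle$ | spread that only $u$ provides |
| $e_u=\langle\mathbf 1[u\in R,\ \lvert R\rvert\ge2]\rangle$ | spread that $u$ shares |
| $a_u=d_u+e_u-c_u$, $\ b_u=c_u-d_u$ | front and rear profits, as in [1] |
| $A=\sum_{u\in U}a_u$, $\ B=\sum_{u\in U}b_u$ | their totals |
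| $S^+=\sum(a_u-b_u)^+$, $\ S^-=\sum(b_u-a_u)^+$ | their imbalances |
| $W=\langle\mathbf 1[\lvert R\rvert\ge2]\rangle$, $\ Z=\langle\lvert R\rvert(\lvert R\rvert-1)\rangle$ | measures of overlap |
| $V$ | optimal adaptive profit from the state |
| $P=\rho_H(U)$ | profit of seeding all of $U$ |

The definitions give $a_u+b_u=e_u\ge0$, $\ P=W-B\le V$ and $2W\le A+B\le Z$. The quantities $a_u$, $W$, $Z$ and $\sigma_H(U)$ cannot increase when $H$ or $U$ shrinks.

Let $1/\eta$ be a sufficiently large constant multiple of $6$. Set $\delta=\eta^4$ and $r=\eta^{-5}$.

> **Algorithm BATP** (batched adaptive target profit maximization)
>
> 1. Seed each target independently with probability $\eta$. Let $H$ be the residual graph and $U$ the set of unseeded targets.
> 2. For rounds $t=0,\dots,r-1$:
>    - From fresh samples, estimate $2d_u+e_u$ for every $u\in U$. Set $\chi_u=1$ if the estimate is below $2c_u$, and $\chi_u=0$ otherwise.
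>    - Independently for each $u\in U$, put $u$ in $X$ with probability $\delta$, in $D$ with probability $3\delta\chi_u$, and in neither set otherwise.
>    - Seed $X$, update $H$, and remove $X\cup D$ from $U$.

With exact estimates, $\chi_u=1$ precisely when $b_u>a_u$. Let $\mathrm{err}$ be the sum of the absolute estimation errors in a round.

### C. Theoretical Analysis of BATP

**Approximation Guarantee.** We first bound the adaptive optimum in terms of nonadaptive quantities.

**Lemma 3.** *In every state, $V\le W+S^+/2$.*

**Lemma 4.** *(i) $V$ cannot increase when $H$ or $U$ shrinks. Removing $u$ from $U$ lowers $V$ by at most $a_u^+$. In particular, $V\le\sum_ua_u^+$.*

*(ii) Seed each node of $U$ independently with probability $x$. The expected profit is at least $xP$. The expected profit plus the expected new value of $V$ is at least $(1-x)V+xP$.*

Define the *surplus* $\Gamma=A-(V-P)+\frac32S^-$ and the auxiliary potential $F=3A-4V-P$. Lemma 3 says that $V-P\le B+S^+/2$. Since $A-B=S^+-S^-$, we get
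$$\Gamma\ge\tfrac12(S^++S^-)\ge0.\tag{2}$$
From $a_u+b_u\ge0$ we get $\sum_u(-a_u)^+\le S^-/2\le\Gamma$. Lemma 4(i), the definition of $\Gamma$ and $P\le V$ then give
$$V-\Gamma\le A\le\Gamma+V-P,\qquad-3\Gamma-2V\le F\le3\Gamma-V-4P.\tag{3}$$

A subscript $t$ now denotes the expected value of a quantity at the start of round $t$, and $t=r$ denotes the end of the run. Let $\Lambda_t$ be the expected profit collected by then, and let $\mathrm{err}_t$ be the expected error in round $t$.

**Lemma 5.** *Throughout the run, $W\le4\,\mathrm{opt}$, $\ Z_t\le4\,\mathrm{opt}/\eta^2$ and $V_t\le5(1-\delta)^t\,\mathrm{opt}/\eta^2$. Moreover, $\Lambda_0\ge0$, $\ \Lambda_0+P_0\ge0$ and $\Lambda_0+V_0\ge(1-\eta)\mathrm{opt}$.*

**Lemma 6.** *Let $\Delta$ denote the change from $t$ to $t+1$, and let $\xi_t=18\delta^2Z_t+3\delta\,\mathrm{err}_t$. Then*
$$\Delta\Lambda\le\delta A_t,\qquad\Delta(\Lambda+P)\ge-\xi_t,$$
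$$\Delta(3\Lambda+V+P)\ge\delta\Gamma_t-\xi_t,\qquad\Delta F\le8\delta\Gamma_t+\xi_t .$$

**Sample Complexity.** The next lemma explains why the shared network is a worst case for simulations. If a node is rarely reached by two targets at once, then all targets but one rarely reach it.

**Lemma 7.** *Let $U\neq\emptyset$. For every node $z$ there is a target $u_z\in U$ with*
$$\Pr[R_z\not\subseteq\{u_z\}]\le2\sqrt{\Pr[|R_z|\ge2]} .$$

**Lemma 8.** *Let $0<L\le C\le n$ and $c(T)\le C$. For fixed $\eta$, we can ensure $\mathrm{err}_t\le\eta^2(\mathrm{opt}+L)$ with $O(N_{\rm bit})$ one-bit samples, $O(N_{\rm RR})$ RR sets, or $O(N_{\rm sim})$ simulations per round.*

**Theorem 3.** *Let $0<L\le C\le n$. On every instance with $c(T)\le C$, BATP is a $(1/3,L)$-approximation. It seeds $O(1)$ batches and draws $O(N_{\rm bit})$ one-bit samples, $O(N_{\rm RR})$ RR sets, or $O(N_{\rm sim})$ simulations. Its running time is polynomial in the input size and the number of samples.*

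*Proof.* Write $x\lesssim y$ for $x\le y+O(\eta)(\mathrm{opt}+L)$, where the hidden constant is absolute. Lemmas 5 and 8 give $\sum_t\xi_t\lesssim0$. Lemma 5 also gives $P_t\le V_t\lesssim0$ for $t\ge r/2$.

Summing Lemma 6 from the initial values in Lemma 5 shows that, for all $t$,
$$\Lambda_t+P_t\gtrsim0,\qquad3\Lambda_t+V_t+P_t\gtrsim\mathrm{opt}+\Lambda_0+\delta\sum_{j<t}\Gamma_j.\tag{4}$$
Put $\Gamma^*=\Lambda_0+\delta\sum_{j<r}\Gamma_j$, a sum of nonnegative terms. Then
$$3\Lambda_r\gtrsim\mathrm{opt}+\Gamma^*.\tag{5}$$
It remains to show that $\Gamma^*$ is large enough to absorb the error terms.

Some $t'\in[r/2,r)$ has $\Gamma_{t'}\le2\eta\Gamma^*\le\Gamma^*/3$. By (3), $F_{t'}\gtrsim-\Gamma^*$. Fix $t<1/(6\delta)$, so that $t\le t'$. Lemma 6 gives $F_t\gtrsim-9\Gamma^*$. Hence, by (4) and (3),
$$\mathrm{opt}-6\Lambda_t\ \lesssim\ V_t+4P_t\ \lesssim\ 3\Gamma_t+9\Gamma^*.\tag{6}$$

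Next, $\Lambda_j+V_j\le\mathrm{opt}$, because the left side is the expected profit of a policy. So (3) and (4) give $A_j\lesssim\Gamma_j+\mathrm{opt}$. By Lemma 6, $\Lambda_t\lesssim\Gamma^*+\delta t\cdot\mathrm{opt}$. Substituting this into (6) yields
$$(1-6\delta t)\,\mathrm{opt}\lesssim3\Gamma_t+15\Gamma^* .$$
Average over the integers $0\le t<1/(6\delta)$. The left side averages at least $\mathrm{opt}/2$, and $\Gamma_t$ averages at most $6\Gamma^*$. Thus $\Gamma^*\gtrsim\mathrm{opt}/66$, and (5) becomes
$$3\Lambda_r\ge\tfrac{67}{66}\,\mathrm{opt}-O(\eta)(\mathrm{opt}+L).$$
For a small enough absolute constant $\eta$, the right side is at least $\mathrm{opt}-3L$. The number of rounds is then constant, and Lemma 8 gives the sample bounds. ∎

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for sampling policies, in the worst case over instances with $n$ nodes and $k\ge2$ targets.*

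*(a) Let $k/n\le\varepsilon\le\varepsilon_0$. The guarantee stated for HATP,*
$$\Lambda(\pi)\ge\tfrac13\Big(\mathrm{opt}-\tfrac{2(k+\varepsilon c(T))}{1-\varepsilon}-2\Big),$$
*takes $\Theta(kn/\varepsilon)$ one-bit samples or $\Theta(n/\varepsilon)$ RR sets.*

*(b) Let $k\le\varepsilon_0n$. The guarantee stated for AddATP, $\Lambda(\pi)\ge(\mathrm{opt}-2k-2)/3$, takes $\Theta(n^2)$ one-bit samples, $\Theta(n^2/k)$ RR sets, or $\Theta(n^2/k^2+n^{3/2}/\sqrt k)$ simulations.*

*Proof.* For (a), apply Theorem 1 with $\alpha=1/3$, $C=k/\varepsilon$ and $L=4k$. Apply Theorem 3 with $C=\max\{c(T),k/\varepsilon\}$ and $L=\varepsilon C/2$. For (b), apply both theorems with $C=n$ and $L=(2k+2)/3$. ∎

**Time Complexity.** Let $\sigma_{\max}$ be the largest expected spread of a single node. Take a root that is uniform among all $n$ nodes. Generating its RR set examines at most $\frac1n\sum_v\sigma_G(\{v\})\,\mathrm{indeg}(v)\le m\sigma_{\max}/n$ edges in expectation. So BATP meets guarantee (a) in expected time $O((n+m\sigma_{\max})/\varepsilon)$. The bound for HATP is $O(\frac{km\sigma_{\max}}{\varepsilon}\log\frac n\varepsilon)$. Our constants are large, and we make no claim about practical speed.

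## V. Related Work

**Submodular Maximization.** The front and rear profits, and the potential argument behind the ratio $1/3$, come from the double greedy algorithm of Buchbinder et al. [7]. Chen, Feldman and Karbasi [8] and Ene, Nguyen and Vladu [9] run double greedy in a constant number of query rounds. They use exact values and compare with the best fixed set. Comparing an adaptive policy with an independent copy of the randomness, as we do in Lemma 3, is a standard device in stochastic probing [10].

**Profit and Influence Maximization.** The closest work is [1], and we know of no earlier lower bound for its noise model. Tang and Yuan [11] maximize adaptive revenue minus cost with an exact oracle, applying the ratio to the revenue alone.

For influence maximization with $s$ seeds and $\tau$ diffusion steps, Sadeh, Cohen and Kaplan [12] show that $O(s\tau\varepsilon^{-2}\log n)$ simulations suffice. They also show that a single two-step spread can be expensive to estimate, an effect that our stars exploit. Our networks have depth two, so Theorem 1 shows that TPM cannot avoid this expense.

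Spaeh et al. [13] use few query rounds to reduce the number of simulations in nonadaptive influence maximization. Our opening batch is similar in spirit to the depletion argument of de Azevedo and Hennebelle [14].

**Lower Bound Methods.** Theorem 1 uses Assouad's method. The extra factor $k$ for one-bit samples is a known effect in distribution estimation, and Lemma 2 follows the average-information approach of Acharya et al. [15]. The term $\sqrt{nL}$ and its matching upper bound are specific to the promise in TPM. Theorem 2 is related in spirit to the result that self-reducible P-selective sets are in P [16].

## VI. Conclusion

For every fixed ratio up to $1/3$, and in the parameter range of Theorem 1, we have determined the sample complexity of adaptive TPM up to constant factors for three kinds of samples. The sample size of HATP is within a logarithmic factor of optimal among one-bit policies. Reading RR sets in full saves a further factor of $\Theta(k)$. Some additive loss is unavoidable in polynomial time unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. We do not determine the largest ratio attainable with these sample sizes.

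## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $T^+=\{u:\theta_u=1\}$. In the private network, $\rho_G(T)=0$ and $\rho_G(T^+)=Q\gamma/2$.

In the shared network, a set of targets whose edge probabilities sum to $x$ activates the star with probability at least $x-x^2/2$. Hence $\rho_G(T)\ge ks-Q^2/(2M)=0$. Since $(1+\gamma)^2\le2$, we also have
$$\rho_G(T^+)\ge\frac{Q\gamma}2+\frac{ks}2-\frac{(1+\gamma)^2Q^2}{8M}\ge\frac{Q\gamma}2 .$$
In both networks, therefore, $\alpha\cdot\mathrm{opt}-L\ge3L$.

The true state of the edge of $u$ is unobserved until $u$ is seeded. So seeding $u$ earns $s+Mp\gamma\theta_u$ in expectation if its star is inactive, and at most $s$ otherwise. Thus
$$3L\le\Lambda(\pi)\le ks+\frac{Q\gamma}k\sum_u\theta_u\Pr\nolimits_\theta[\mathcal E_u].$$
The claim follows from $ks\le L$ and $Q\gamma=8L/\alpha$. ∎

*Proof of Lemma 2.* For Bernoulli laws, $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$. By (1), reversing the sign of one edge therefore contributes at most $9p\gamma^2$.

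Apply the chain rule under $\mathbb P_\theta$, and sum over $j$ for each fixed history. The true realization contributes at most $9kp\gamma^2$, and so does each simulation. An RR set in the private network depends on at most one random edge, so it contributes at most $9p\gamma^2$.

Now fix a one-bit test and a residual graph of the private network. Let $x_j$ be the probability of choosing a root for which the answer depends on an edge of pair $j$, and let $x=\sum_jx_j$. At least $n/2$ nodes remain, so $x_j\le4M/n\le2/k$. If $x=0$, the sample contributes nothing.

Otherwise, let $\nu_\theta$ be the probability of the answer $1$. Each state of a random edge has probability at least $2p/3$. So for every $\theta$, both $\nu_\theta$ and $1-\nu_\theta$ are at least $2px/3$, and their product is at least $px/3$. Also $|\nu_\theta-\nu_{\theta^j}|\le2p\gamma x_j$. The sample therefore contributes at most
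$$\sum_j\frac{4p^2\gamma^2x_j^2}{px/3}\le\frac{24p\gamma^2}k\le9p\gamma^2\cdot\frac3k.\qquad∎$$

*Proof of Lemma 3.* Let an optimal policy seed $u_1,u_2,\dots$, and let $Y$ be its final seed set. Let $H_j$ be the residual graph just before $u_j$ is seeded.

Fix a node $z$, and draw a second, independent realization of $H$. Let $R'$ be the set of nodes of $U$ that reach $z$ in it. Let $R'_j$ be the corresponding set in its restriction to $H_j$. Then $R'=R'_1\supseteq R'_2\supseteq\cdots$ and $u_j\notin R'_{j+1}$.

Call step $j$ a *hit* if $u_j\in R'_j$. Let $h$ count all hits, and let $h_2$ count those with $|R'_j|\ge2$.

Given the policy's history before step $j$, the set $R'_j$ has the same law as its counterpart in the true realization. That counterpart is the true $R_z$ while $z$ is inactive, and is empty afterwards. Summing over $j$ gives
$$\mathbb E[h]=\Pr[z\text{ is activated}],\qquad\mathbb E[h_2]=\Pr[z\text{ is activated},\,|R_z|\ge2]\le\Pr[|R_z|\ge2].$$

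We have $h\le|R'\cap Y|$. A hit with $|R'_j|=1$ is the last hit, so also $h\le1+h_2$. Use the first bound when $|R'|\le1$, and the average of the two bounds otherwise:
$$h\le\sum_{u\in Y}\Big(\mathbf 1[R'=\{u\}]+\tfrac12\mathbf 1[u\in R',|R'|\ge2]\Big)+\tfrac12\mathbf 1[|R'|\ge2]+\tfrac12h_2 .$$
The sets $Y$ and $R'$ are independent. Taking expectations and summing over $z$ bounds the expected spread by $W+\sum_u\Pr[u\in Y](d_u+e_u/2)$. Finally, subtract the expected cost and use $d_u+e_u/2-c_u=(a_u-b_u)/2$. ∎

*Proof of Lemma 4.* Let $H^v$ be the residual graph after seeding $v$. Then
$$V(H,U)=\max\Big\{0,\ \max_{v\in U}\big(a_v+\mathbb E[V(H^v,U\setminus\{v\})]\big)\Big\}.$$
The same recursion holds if policies also see the states of all edges leaving active nodes. We may therefore grant them this feedback.

(i) With this feedback, a policy on $H$ can imitate any policy on an induced subgraph. It pays the same cost and activates at least the same nodes. So $V$ is monotone in $H$. It is clearly monotone in $U$.

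For the second claim, use induction on $|U|$. If the optimal policy stops at once, there is nothing to prove. If it starts with $u$, monotonicity gives $V(H,U)\le a_u+V(H,U\setminus\{u\})$. If it starts with $v\ne u$, apply the induction hypothesis in $H^v$, where $a_u$ is no larger.

(ii) Let $X$ be the random batch. Fix a realization $\phi$ and a set $Y\subseteq U$, and let $\rho_\phi$ denote realized profit. A node reached from $U$ but not from $Y$ is reached from $X$ with probability at least $x$. Costs are additive, so
$$\mathbb E_X[\rho_\phi(X\cup Y)]\ge(1-x)\rho_\phi(Y)+x\rho_\phi(U).$$
Taking $Y=\emptyset$ proves the first claim.

For the second claim, let $Y$ be the seed set of an optimal policy under $\phi$. After seeding $X$, we can imitate that policy and skip its choices in $X$. This is possible because every edge that it would observe leaves an active node. The combined profit is $\rho_\phi(X\cup Y)$. ∎

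*Proof of Lemma 5.* Here $\langle\cdot\rangle$ refers to the state $(G,T)$. A uniformly random subset of $T$ has expected profit
$$\langle1-2^{-|R|}\rangle-\tfrac12c(T)\ \ge\ \tfrac12\rho_G(T)+\tfrac14W(G,T).$$
So $W(G,T)\le4\,\mathrm{opt}$.

A node $z$ stays inactive in Step 1 exactly when the opening batch misses $R_z$, and in that case $R_z$ is unchanged. Since $x^2(1-\eta)^x\le1/\eta^2$ for $x\ge0$,
$$Z_0=\big\langle|R|(|R|-1)(1-\eta)^{|R|}\big\rangle\le W(G,T)/\eta^2 .$$
Both bounds persist by monotonicity.

Consider the state after Step 1. Seeding $\{u:b_u<0\}$ earns at least $\sum_u(-b_u)^+$, so this sum is at most $V\le\mathrm{opt}$. Since $a_u=e_u-b_u$, it follows that $\sum_ua_u^+\le Z+\mathrm{opt}$. Given this state, each target remains undecided for $t$ rounds with probability at most $(1-\delta)^t$, and its front profit does not increase. Lemma 4(i) now gives the bound on $V_t$.

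Finally, $\Lambda_0+P_0=\rho_G(T)\ge0$. The other two claims follow from Lemma 4(ii). ∎

*Proof of Lemma 6.* Condition on the state and the estimates. We claim that the expected changes satisfy
$$\delta A-\delta^2Z\le\Delta\Lambda\le\delta A,\tag{7}$$
$$\Delta(\Lambda+V)\ge-\delta(V-P)-3\delta\textstyle\sum_u\chi_ua_u^+,\tag{8}$$
$$\Delta(\Lambda+P)\ge3\delta\textstyle\sum_u\chi_ub_u-5\delta^2Z,\tag{9}$$
$$\Delta A\le-\delta(2A+B)-3\delta\textstyle\sum_u\chi_ua_u+4\delta^2Z.\tag{10}$$

For (7), the expected spread of $X$ is $\langle1-(1-\delta)^{|R|}\rangle$, and the Bonferroni inequalities apply. For (8), apply Lemma 4(ii) to $X$ and then Lemma 4(i) to each node of $D$.

For (9), the change in $\Lambda+P$ is the expectation of
$$\rho_H(U\setminus D)-\rho_H(U)=\sum_{u\in D}b_u-\big\langle\mathbf 1[|R|\ge2,\,R\subseteq D]\big\rangle .$$
The last term has expectation at most $9\delta^2W\le5\delta^2Z$.

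For (10), a node $u$ remains undecided with probability $1-\delta-3\delta\chi_u\ge1-4\delta$. Given this event, its front profit falls in expectation by
$$\big\langle\mathbf 1[u\in R]\big(1-(1-\delta)^{|R|-1}\big)\big\rangle\ge\delta e_u .$$
Summing over $u$ and using $\sum_ue_u=A+B\le Z$ gives (10).

We next account for wrong estimates. If $b_u>a_u$, then $b_u-a_u^+\ge(b_u-a_u)/2$, because $a_u+b_u\ge0$. If $b_u\le a_u$, then $a_u\ge0$. Whenever $\chi_u\ne\mathbf 1[b_u>a_u]$, the estimation error for $u$ is at least $|a_u-b_u|$. These three facts give
$$\sum_u\chi_ub_u\ \ge\ \sum_u\chi_u(b_u-a_u^+)\ \ge\ \tfrac12S^--\mathrm{err}.\tag{11}$$

The first claim of the lemma is part of (7). The second follows from (9) and (11). Adding (7), (8) and (9), and using (11), gives the third:
$$\Delta(3\Lambda+V+P)\ge\delta\Gamma-6\delta^2Z-3\delta\,\mathrm{err}.\tag{12}$$

For the fourth, (7), (8) and (10) give
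$$\Delta(A-V+\Lambda)\le\delta\Big(V-P-B+3\sum_u(-a_u)^+\Big)+4\delta^2Z .$$
The bracket is at most $\frac12S^++\frac32S^-\le3\Gamma$, by Lemma 3 and (2). Since $F=3(A-V+\Lambda)-(3\Lambda+V+P)$, combining this with (12) proves the claim. ∎

*Proof of Lemma 7.* Put $w=\Pr[|R_z|\ge2]$. If $\Pr[R_z\ne\emptyset]\le\sqrt w$, any target will do.

Otherwise, order $U$ arbitrarily. Let $U'$ be the shortest prefix that meets $R_z$ with probability greater than $\sqrt w$, and let $u_z$ be its last element. By minimality, $U'\setminus\{u_z\}$ meets $R_z$ with probability at most $\sqrt w$.

The events that $U'$ meets $R_z$ and that $U\setminus U'$ meets $R_z$ are increasing in the edge states. Harris's inequality [17] states that increasing events of independent variables are nonnegatively correlated. Together the two events imply $|R_z|\ge2$, so the product of their probabilities is at most $w$. Hence $U\setminus U'$ meets $R_z$ with probability at most $\sqrt w$. A union bound completes the proof. ∎

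*Proof of Lemma 8.* We estimate $d_u$ and $e_u$ separately, each by the mean of $N$ independent unbiased observations in $[0,n]$.

- With RR sets, choose the root uniformly among all $n$ nodes, and multiply the defining indicators by $n$. An active root gives the empty set. The same $N$ sets serve all targets.
- With one-bit samples, test each indicator on its own $N$ samples, and multiply by the number of nodes of $H$. This uses at most $2kN$ samples.
- With simulations, restrict each realization to $H$ and sum the indicators over all $z$.

Take $N=\lceil\lambda N_{\rm RR}\rceil$ in the first two cases and $N=\lceil\lambda N_{\rm sim}\rceil$ in the third, for a constant $\lambda$ chosen below.

An observation in $[0,n]$ has variance at most $n$ times its mean. By the Cauchy–Schwarz inequality, any family of at most $k$ such estimates with total mean $\mu$ has expected total error at most
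$$\sqrt{nk\mu/N}.\tag{13}$$

*Estimating $e_u$.* In all three cases $N\ge\lambda nk/L$. Lemma 5 gives $\mathbb E[\sum_ue_u]\le4\,\mathrm{opt}/\eta^2$. By (13) and Jensen's inequality, the expected error is at most $2\sqrt{L\cdot\mathrm{opt}}/(\eta\sqrt\lambda)$.

*Estimating $d_u$ from RR sets or bits.* We have $\sum_ud_u\le\sigma_H(U)\le\sigma_G(T)\le C+\mathrm{opt}$. Since $L\le C$, the bound (13) is at most $\sqrt{(L^2+L\cdot\mathrm{opt})/\lambda}$.

*Estimating $d_u$ from simulations.* For the analysis only, split the observation for $u$ into the nodes $z$ with $u_z=u$ and the remaining nodes, where $u_z$ comes from Lemma 7.

Over all targets, the first parts contain just one indicator per node $z$. As $N\ge\lambda nC/L^2$, their expected total error is at most
$$\sum_z\sqrt{\frac{\Pr[R_z\ne\emptyset]}N}\le\sqrt{\frac{n(C+\mathrm{opt})}N}\le\sqrt{\frac{L^2+L\cdot\mathrm{opt}}\lambda}.$$

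By Lemma 7 and the Cauchy–Schwarz inequality, the second parts have total mean $\mu\le2\sqrt{nW}$. With Lemma 5, this gives
$$\mu\le\min\big\{C+\mathrm{opt},\,4\sqrt{n\cdot\mathrm{opt}}\big\}\le2\Big(1+\frac{\mathrm{opt}}L\Big)\min\{C,\sqrt{nL}\}.$$
So (13) is at most $\sqrt{2(L^2+L\cdot\mathrm{opt})/\lambda}$.

In every case, $\mathrm{err}_t=O\big((\mathrm{opt}+L)/(\eta\sqrt\lambda)\big)$. Taking $\lambda$ to be a large constant multiple of $\eta^{-6}$ proves the lemma. ∎
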